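\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\hspace{1em}\textit{#1: }}{\hfill$\blacksquare$\par\smallskip}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tas}{\tau_{\mathrm{as}}}
\newcommand{\tm}{\tau_{\mathrm{mean}}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Two-Sided Threshold Estimates for Disease Spread\\ over Networks with Independently Switched Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the $N$-intertwined epidemic model, with homogeneous infection and curing rates, over an undirected network of $n$ agents whose edges are independent two-state Markov processes. The stability condition of Ogura and Preciado for this model is only sufficient and ignores how fast the edges switch. We define a number $\theta$ by a recursion on $n\times n$ matrices that involves the switching rates. For arbitrary edge probabilities and rates, we show that the almost sure stability threshold equals $(1+o(1))\theta$ as $n\to\infty$, provided that $\theta\geq\log^5 n$. We also give sufficient conditions with explicit constants that need no restriction on $\theta$. Finally, we show that $\theta$ approximates the mean stability threshold, an eigenvalue of an exponentially large matrix, with an error that depends only on the degree variances and on the slowest switching rate relative to the infection rate.
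\end{abstract}

\section{Introduction}

A basic task of network epidemiology is to decide from the contact pattern of a population whether an infection will disappear. For the $N$-intertwined model over a \emph{static} network the answer is simple. The critical ratio of the curing rate $\delta$ to the infection rate $\beta$ is the largest eigenvalue of the adjacency matrix~\cite{VOK}.

Over a \emph{randomly switched} network, a Lyapunov exponent takes the place of this eigenvalue~\cite{BS}, and it is much harder to evaluate. Bena\"im et al.~\cite{BLSS} study its limits under fast and slow switching, and Valdano et al.~\cite{VFPC} find the threshold under a commutation condition. Speidel et al.~\cite{SKEM} give evidence that switching favors the infection in comparison with the averaged network. For a different model with rewiring, an approximate analysis at intermediate speeds appears in~\cite{StOnge}.

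For large networks with independent Markovian edges, Ogura and Preciado~\cite{OP15} proved almost sure stability when $\delta/\beta$ exceeds the largest eigenvalue of the mean adjacency matrix by a margin of order $\sqrt{\Delta\log n}+\log n$. Here $\Delta$ is the largest variance of a degree. They treated heterogeneous agents and more general edges in~\cite{OP16}. Their method bounds the expected largest eigenvalue of one snapshot of the network, so later results on random matrices improve it. The bounds in~\cite{BvH,LvHY,BBK} reduce the margin to order $\sqrt\Delta+\sqrt{\log n}$, and those in~\cite{BBvH,BrvH} compare the snapshot with a free model whose spectral edge is given by Lehner's formula~\cite{Lehner}. However, a snapshot carries no information on the switching rates. Even its exact expected eigenvalue can exceed the threshold by a factor that is a power of $n$ (Section~\ref{sec:hub}).

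This paper estimates the threshold itself, from both sides. We introduce a number $\theta$ that is computed from $n\times n$ matrices and depends on the rate of every edge. If $\theta\geq\log^5n$ and $n\to\infty$, then the almost sure threshold is $(1+o(1))\theta$, uniformly over all edge probabilities and switching rates. In this range the sufficient condition of~\cite{OP15} is thus replaced by one that is also asymptotically necessary. Our sufficient conditions hold for every $\theta$. One of them contains the main theorem of~\cite{OP15} for $n\geq10^4$, and another has no explicit dependence on $n$.

The recursion for $\theta$ is a matrix version of Kraichnan's non-crossing closure~\cite{Kraichnan,FB,GM}. At zero rates it is a Dyson equation of the kind associated with Lehner's formula. For the upper bounds we complete a square with creation operators, following~\cite{Lehner}; Bandeira et al.~\cite{Fock} recently developed Lehner-type bounds on Fock spaces for static random matrices. The main difficulty is the almost sure lower bound, because expected growth may be produced by rare events. We construct a set of agents on which the expected growth is also typical, and we verify this by Janson's method~\cite{Janson,RW}.

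Section~\ref{sec:model} describes the model and its thresholds. Section~\ref{sec:main} states the results and then proves them. Section~\ref{sec:ex} gives examples.

\subsection{Mathematical Preliminaries}

Inequalities $\leq$ between vectors or matrices are entrywise, and $\preceq$ is the semidefinite order. We write $\norm{\cdot}$ for the Euclidean and operator norms, $e_i$ for the coordinate vectors, $\one$ for the vector of ones, and $\one_U$ for the indicator vector of a set $U$. The unordered pair $\{i,j\}$ is written $ij$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

A matrix is \emph{Metzler} if it has no negative off-diagonal entry. The exponential of such a matrix is nonnegative. The largest eigenvalue $\lmax$ of a symmetric Metzler matrix is nondecreasing in the entries and has a nonnegative eigenvector.

\section{Epidemic Model and Its Thresholds}\label{sec:model}

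This section recalls the model of~\cite{OP15} and reduces its stability to two growth rates.

\subsection{Switched $N$-intertwined Model}

Let $A(t)$ be the adjacency matrix of a random undirected graph on $\{1,\dots,n\}$, where $n\geq2$. For $\beta,\delta>0$, the vector $p(t)\in[0,1]^n$ of infection probabilities obeys
\[
\Sigma\colon\ \frac{dp}{dt}=(\beta A(t)-\delta I)p-\beta\diag(p)A(t)p .
\]
We call $\Sigma$ \emph{almost surely stable} if $p(t)\to0$ with probability one for all initial conditions. The following assumption is in force throughout.

\begin{assumption}\label{as}
The processes $A_{ij}$, $i<j$, are independent Markov processes on $\{0,1\}$. The edge $ij$ appears at rate $q^+_{ij}$ and disappears at rate $q^-_{ij}$, where $q^+_{ij}+q^-_{ij}>0$.
\end{assumption}

The stationary mean, the variance, and the relative switching rate of an edge are
\[
a_{ij}=\frac{q^+_{ij}}{q^+_{ij}+q^-_{ij}},\quad
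v_{ij}=a_{ij}(1-a_{ij}),\quad
r_{ij}=\frac{q^+_{ij}+q^-_{ij}}{\beta}.
\]
Let $\mathcal E$ be the set of pairs with $v_{ij}>0$, which we assume to be nonempty. Every other edge reaches a constant value in finite time. We take it to have that value from the start, which does not affect almost sure stability. Sums containing $v_{ij}$ range over $\mathcal E$. Put $\bar A=[a_{ij}]$, with zero diagonal, and
\[
\bar\lambda=\lmax(\bar A),\quad
\Delta=\max_i\sum_jv_{ij},\quad
r_{\min}=\min_{ij\in\mathcal E}r_{ij}.
\]
The process $A$ is irreducible and reversible. Expectations refer to its stationary version, defined for all real times.

\subsection{Almost Sure and Mean Thresholds}

Let $d\Phi/dt=\beta A(t)\Phi$ and $\Phi(0)=I$. By Kingman's theorem~\cite{Kingman}, almost surely
\begin{equation}\label{eq:kingman}
\tas:=\lim_{t\to\infty}\frac{\log\norm{\Phi(t)}}{\beta t}
=\inf_{t>0}\frac{E\log\norm{\Phi(t)}}{\beta t},
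\end{equation}
and the limit also holds in mean. It holds from every initial graph, since each has positive stationary probability.

Let $\Pi$ be the generator of $A$, and let $A_1,A_2,\dots$ be its $2^{|\mathcal E|}$ states. Define $\beta\tm$ as the largest real part of an eigenvalue of
\[
\mathcal A_\beta=\Pi^\top\otimes I+\beta\diag(A_1,A_2,\dots).
\]
The linearization of $\Sigma$ is exponentially stable in mean if and only if $\tm<\delta/\beta$; see~\cite{OM,OP15}. Both thresholds depend on $\beta$ through the numbers $r_{ij}$.

The next proposition is essentially known. Compare~\cite{BS} for the first claim. The lower bound in the second uses a weighted form of the product Lyapunov function of~\cite{Mier}.

\begin{proposition}\label{prop:basic}
The system $\Sigma$ is almost surely stable if $\tas<\delta/\beta$, and it is not if $\tas>\delta/\beta$. Moreover, $\bar\lambda\leq\tas\leq\tm$.
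\end{proposition}

\begin{pf}
The comparison principle gives $p(t)\leq e^{-\delta t}\Phi(t)p(0)$, which proves sufficiency. Suppose that $\beta\tas>\delta$. Let $\Phi_b$ be $\Phi$ with $b$ in place of $\beta$. Since $\one^\top\Phi_b(t)\one$ is a power series in $b$ with nonnegative coefficients, its growth rate is convex in $\log b$ and hence continuous. This rate therefore exceeds $\delta$ for some $b<\beta$. Take $p(0)=\one$, so that $p(t)$ stays positive. If $p(t)\to0$, then eventually $dp/dt\geq(bA-\delta I)p$. Thus $p(t)$ dominates a positive multiple of $e^{-\delta t}\Phi_b(t)\one$, which is almost surely unbounded. Hence $p(t)\to0$ has probability zero.

Jensen's inequality gives $\tas\leq\tm$. Finally, let $x=\Phi\one$ and let $u\geq0$ be a unit top eigenvector of $\bar A$. Then
\[
\frac{d}{dt}\sum_iu_i^2\log x_i
=\beta\sum_{i<j}A_{ij}\Bigl(u_i^2\frac{x_j}{x_i}+u_j^2\frac{x_i}{x_j}\Bigr),
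\]
which is at least $\beta u^\top Au$. Averaging in time gives $\tas\geq\bar\lambda$.
\end{pf}

\section{Threshold Estimates for Networks with Independent Edges}\label{sec:main}

In this section we estimate $\tas$ and $\tm$ using only matrices of size $n$.

\subsection{Accounting for the Switching Rates}

The main theorem of~\cite{OP15} guarantees almost sure stability when
\begin{equation}\label{eq:OP}
\bar\lambda+\min_{s\geq0}\Bigl[s+2n^2\exp\Bigl(-\frac{3s^2}{2s+6\Delta}\Bigr)\Bigr]<\frac\delta\beta .
\end{equation}
The rates $r_{ij}$ do not appear here. They matter because an infection that has crossed an edge can return along it for as long as the edge persists. The following recursion sums these returns.

\begin{definition}\label{def:theta}
Let $\theta_0=\bar\lambda$ and $D_0=0$. For $m\geq0$ and $z>\theta_m$, define
\begin{align*}
G_m(z)&=\bigl(zI-\bar A-D_m(z)\bigr)^{-1},\\
D_{m+1}(z)&=\diag_i\Bigl(\sum_jv_{ij}\,G_m(z+r_{ij})_{jj}\Bigr).
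\end{align*}
Let $\theta_{m+1}$ be the infimum of those $z>\theta_m$ for which $z>\lmax(\bar A+D_{m+1}(z))$. Set $\theta=\lim_m\theta_m$.
\end{definition}

The definition makes sense for any nonnegative symmetric arrays $v$ and $r$. Keeping $\bar A$ fixed, we write $\theta(\xi)$ when $v$ is replaced by $\xi^2v$, and $\theta[r']$ when $r$ is replaced by $r'$. Let $\sigma$ be the unique positive solution of
\begin{equation}\label{eq:sigma}
\sigma=\max_i\sum_j\frac{v_{ij}}{\sigma+r_{ij}} .
\end{equation}
Clearly $\sigma\leq\sqrt\Delta$.

\begin{proposition}\label{prop:theta}
The following bounds hold.
\begin{enumerate}
\item $\max(\bar\lambda,\sigma)\leq\theta\leq\bar\lambda+2\sigma$.
\item $\theta\leq\lmax\bigl(\bar A+\diag_i(\sum_jv_{ij}/r_{ij})\bigr)$.
\item $|\theta(\xi)-\theta|\leq8\sigma|\xi-1|$ for $0\leq\xi\leq2$.
\item $0\leq\theta-\theta_m\leq40\sigma/(m+2)^2$.
\end{enumerate}
\end{proposition}

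\subsection{Stability and Instability Conditions}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold and put $L=\log n$. There is an absolute constant $C$ such that
\begin{align}
\tas&\leq\theta+7\max\bigl(\sigma^{1/5}L^{2/5},L^{1/2}\bigr),\label{eq:up}\\
\tas&\geq\theta-C\theta^{11/12}L^{1/3}\log(2+\theta).\label{eq:low}
\end{align}
In particular, $\tas/\theta\to1$ along any sequence of networks with $n\to\infty$ and $\theta\geq\log^5n$. Moreover, for every $n$,
\begin{equation}\label{eq:mean}
-43\sigma^{1/5}\leq\tm-\theta\leq83\sigma^{1/5}+4/r_{\min}.
\end{equation}
\end{theorem}

The upper bounds come from the next theorem, which is the more convenient one for a given network.

\begin{theorem}\label{thm:suff}
Let Assumption~\ref{as} hold. For every $\alpha>0$,
\begin{equation}\label{eq:alpha}
\tas\leq\theta(\cosh\alpha)+(1+\cosh\alpha)\sqrt{L/\alpha}.
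\end{equation}
For every $0<\kappa<r_{\min}$,
\begin{equation}\label{eq:kappa}
\tas\leq\tm\leq\theta[r-\kappa]+2/\kappa .
\end{equation}
In particular, $\Sigma$ is almost surely stable if, for one such $\kappa$,
\begin{equation}\label{eq:simple}
\lmax\Bigl(\bar A+\diag_i\Bigl(\sum_j\frac{v_{ij}}{r_{ij}-\kappa}\Bigr)\Bigr)+\frac2\kappa<\frac\delta\beta .
\end{equation}
\end{theorem}

\begin{remark}
Since $\theta(\xi)\leq\bar\lambda+2\xi\sqrt\Delta$, the choice $\alpha=1$ gives
\[
\tas\leq\bar\lambda+g,\qquad g=3.09\sqrt\Delta+2.55\sqrt L .
\]
For $n\geq10^4$ this crude consequence already contains~\eqref{eq:OP}. Indeed, $L\geq9.2$ gives
\[
Lg+3L\Delta-g^2\geq18\Delta+1.2L-6.5\sqrt{\Delta L}\geq0 .
\]
So for $s\leq g$ the exponential term in~\eqref{eq:OP} is at least $2\sqrt n$, which exceeds $g$ because $\Delta\leq n/4$. The minimum in~\eqref{eq:OP} is therefore larger than $g$.
\end{remark}

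\begin{remark}
The bound~\eqref{eq:low} gives no information when $\theta$ is of order $\log^4n$ or smaller. In that range we still have
\[
\bar\lambda\leq\tas\leq\bar\lambda+4\sigma+4/r_{\min},
\]
by~\eqref{eq:kappa} with $\kappa=r_{\min}/2$ and~\eqref{eq:scale} below. We do not claim that the exponents in Theorem~\ref{thm:main} are optimal.
\end{remark}

\subsection{Proofs of the Upper Bounds and the Mean Estimate}

From now on we measure time in units of $1/\beta$. Thus $\beta=1$, and the edge $ij$ relaxes at rate $r_{ij}$.

We first express $\theta_m$ as an eigenvalue. An \emph{arc} is an ordered pair $(i,j)$ with $ij\in\mathcal E$, and a \emph{word} $\omega$ is a finite sequence of arcs. Let $|\omega|$ be its length and $r(\omega)$ the sum of the rates of its letters. The symmetric Metzler matrix $\hat H_m$ is indexed by the pairs $(i,\omega)$ with $|\omega|\leq m$. Its only nonzero entries are
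\begin{itemize}
\item $-r(\omega)$ on the diagonal;
\item $a_{ij}$ between $(i,\omega)$ and $(j,\omega)$, called a \emph{hop};
\item $\sqrt{v_{ij}}$ between $(i,\omega)$ and $(j,\omega\cdot(i,j))$, called a \emph{push}.
\end{itemize}
The indices with the empty word form the \emph{root block}, which we identify with $\mathbb R^n$.

\begin{lemma}\label{lem:tree}
We have $\theta_m=\lmax(\hat H_m)$. For $z>\theta_m$, the matrix $G_m(z)$ is the root block of $(zI-\hat H_m)^{-1}$.
\end{lemma}

\begin{pf}
The case $m=0$ is clear. Removing the root block from $\hat H_{m+1}$ leaves one copy of $\hat H_m-r_{ij}I$ for each arc $(i,j)$. This copy is attached to the root block by a single push. By induction, for $z>\theta_m$ the Schur complement of these copies in $zI-\hat H_{m+1}$ is $zI-\bar A-D_{m+1}(z)$. It is positive definite exactly when $z>\lmax(\hat H_{m+1})$. Since $\lmax(\hat H_{m+1})\geq\lmax(\hat H_m)$, both claims follow.
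\end{pf}

Hence $G_m(z)$ is nonnegative, nondecreasing in $m$, and nonincreasing in $z$, and $\norm{G_m(z)}\leq1/(z-\theta_m)$. For $z>\theta$ the limits $G$ and $D$ of $G_m$ and $D_m$ therefore exist and satisfy
\begin{equation}\label{eq:dyson}
\begin{gathered}
G(z)^{-1}=zI-\bar A-D(z)\succeq(z-\theta)I,\\
D(z)_{ii}=\sum_jv_{ij}G(z+r_{ij})_{jj}.
\end{gathered}
\end{equation}
The lemma also shows that $\theta(\xi)$ is convex and nondecreasing in $\xi\geq0$, and that $\theta[r]$ is convex in $r$.

\begin{pf}[Proof of Proposition~\ref{prop:theta}]
1) Clearly $\theta\geq\bar\lambda$. If $z>\theta_1$, then $z>D_1(z)_{ii}\geq\sum_jv_{ij}/(z+r_{ij})$ for all $i$, so $z>\sigma$. For the upper bound, suppose that $\theta_m\leq\bar\lambda+2\sigma$ and that $D_m(z)\preceq\sigma I$ for all $z>\bar\lambda+2\sigma$. For these $z$ we get $G_m(z+r_{ij})_{jj}\leq1/(\sigma+r_{ij})$. By~\eqref{eq:sigma}, both statements then hold for $m+1$.

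2) For $z>\theta_m$ we have $G_m(z+r_{ij})_{jj}\leq1/r_{ij}$. The claim follows by induction on $m$.

3) By~\eqref{eq:sigma}, multiplying $v$ by $\xi^2\geq1$ multiplies $\sigma$ by at most $\xi^2$. Lowering the rates by a factor of at most two at most doubles $\sigma$. Thus 1) gives
\begin{equation}\label{eq:scale}
\theta(\xi)\leq\bar\lambda+2\xi^2\sigma\ \ (\xi\geq1),\qquad
\theta[r/2]\leq\bar\lambda+4\sigma .
\end{equation}
In particular $\theta(2)-\theta(1)\leq8\sigma$, and convexity and monotonicity give the claim.

4) We use the standard IMS localization in the length of the word. Let
\[
\varphi(k)=\sqrt{\frac2{m+2}}\,\sin\frac{\pi(k+1)}{m+2}\qquad(0\leq k\leq m),
\]
and $\varphi(k)=0$ otherwise. Then $\sum_k\varphi(k)^2=1$ and $\sum_k\varphi(k)\varphi(k+1)=\xi:=\cos(\pi/(m+2))$. Given a unit vector $\psi$ indexed like $\hat H_d$, put $\psi^k(i,\omega)=\varphi(|\omega|-k)\psi(i,\omega)$ for $k\in\mathbb Z$. Then $\sum_k\norm{\psi^k}^2=1$. Also $\sum_k\langle\psi^k,\hat H_d\psi^k\rangle$ is the quadratic form at $\psi$ of $\hat H_d$ with its pushes multiplied by $\xi$.

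On the words with lengths in $[k,k+m]$, the matrix $\hat H_d$ is a direct sum over the prefixes of length $\max(k,0)$. Each summand is a principal submatrix of $\hat H_m$ minus a nonnegative multiple of $I$. Hence the quadratic form is at most $\theta_m$. As $d$ and $\psi$ are arbitrary, $\theta(\xi)\leq\theta_m$. Now apply 3) and $1-\xi\leq5/(m+2)^2$.
\end{pf}

\begin{remark}
If all rates equal $r$, level-by-level elimination tests whether $z>\theta_m$ using $m+1$ matrices of size $n$, evaluated at $z+mr,\dots,z$. For unequal rates and $\varepsilon\leq1/2$, round $r(\omega)$ down to a power of $1+\varepsilon/m$ after each letter. Only $O((m/\varepsilon)\log(2m\max_{\mathcal E}r_{ij}/r_{\min}))$ shifts then occur. The resulting eigenvalue lies between $\theta_m$ and $\theta[(1-\varepsilon)r]$, and the latter is at most $\theta+8\varepsilon\sigma$ by convexity and~\eqref{eq:scale}. With $m=\lceil\varepsilon^{-1/2}\rceil$, bisection finds $\theta$ to relative error $O(\varepsilon)$ in polynomially many arithmetic operations.
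\end{remark}

We next express $\tm$ in a similar way. The matrix $\mathcal A_1^\top$ acts as $\Pi+A$ on $\mathbb R^n$-valued functions of the graph. The functions $\prod_{ij\in S}(A_{ij}-a_{ij})/\sqrt{v_{ij}}$, $S\subset\mathcal E$, form an orthonormal basis of $L^2$ of the stationary law. They are eigenfunctions of $\Pi$ with eigenvalues $-r(S)=-\sum_{ij\in S}r_{ij}$. Writing a vector as $\psi=(\psi_S)$ with $\psi_S\in\mathbb R^n$, we find that $\Pi+A$ becomes
\begin{gather*}
H=\bar A+Q+Q^\top+Y-R,\\
(Q\psi)_S=\sum_{(i,j):\,ij\in S}\sqrt{v_{ij}}\,\psi_{S-ij}(i)\,e_j .
\end{gather*}
Here $S\pm ij$ denotes adding or removing a pair, and an $n\times n$ matrix acts on each $\psi_S$ separately. The matrices $R$ and $Y$ are block diagonal. We have $R_S=r(S)I$, while $Y_S$ has the entries $1-2a_{ij}$ for $ij\in S$ and zeros elsewhere. Thus $H$ is symmetric and Metzler, and $\tm=\lmax(H)$. Its root block is the block $S=\emptyset$.

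Let $Z(s)=\Phi(s)^\top$. For $x\in\mathbb R^n$, placed in the root block, the backward Kolmogorov equation gives
\begin{equation}\label{eq:FK}
E[Z(s)x\mid A(0)]=e^{sH}x .
\end{equation}
Hence $M(s):=EZ(s)$ is the root block of $e^{sH}$.

Let $H(\xi)$ be $H$ with $\xi Q$ in place of $Q$, and let $N$ be block diagonal with $N_S=|S|I$. All the upper bounds rest on the following inequality.

\begin{proposition}\label{prop:key}
For $\xi\geq1$ and $\kappa>0$,
\[
\lmax\bigl(H(\xi)-\kappa N\bigr)\leq\theta(\xi)+\frac{(1+\xi)^2}{2\kappa}.
\]
\end{proposition}

\begin{pf}
It suffices to bound the quadratic form at a unit vector $\psi\geq0$. Let $\kappa_1=\xi\kappa/(1+\xi)$ and $\kappa_2=\kappa/(1+\xi)$. Let $G$ and $D$ correspond to the variances $\xi^2v$. Fix $z>\theta(\xi)$ and put $z_S=z+r(S)+\kappa_1|S|$. Completing the square gives
\begin{multline}\label{eq:square}
2\xi\langle\psi,Q\psi\rangle\leq\sum_S\psi_S^\top G(z_S)^{-1}\psi_S\\
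+\xi^2\sum_S(Q\psi)_S^\top G(z_S)(Q\psi)_S .
\end{multline}
The last term is the sum of
\[
\xi^2\sqrt{v_{ij}v_{kl}}\,\psi_{S-ij}(i)\,\psi_{S-kl}(k)\,G(z_S)_{jl}
\]
over all $S$ and all arcs $(i,j)$, $(k,l)$ with $ij,kl\in S$. Put $\Gamma_d=G(z+\kappa_1d)$. Then $G(z_S)\leq\Gamma_{|S|}$ and $\norm{\Gamma_d}\leq1/(\kappa_1d)$ for $d\geq1$. Recalling that $v_{ij}\leq1/4$, we distinguish three kinds of terms.

\emph{Equal arcs.} Since $z_{S+ij}\geq z_S+r_{ij}$ for $ij\notin S$, these terms sum to at most $\sum_S\psi_S^\top D(z_S)\psi_S$.

\emph{Opposite arcs.} These terms sum to at most
\[
\frac{\xi^2}4\sum_S\psi_S^\top\Gamma_{|S|+1}\psi_S
\leq\frac{\xi^2}{4\kappa_1}\sum_S\frac{\norm{\psi_S}^2}{|S|+1}.
\]

\emph{Distinct pairs.} Write $S=S_0+ij+kl$, with $|S|=|S_0|+2$. For fixed $S_0$, define the vector $x^{ik}$ by $x^{ik}_l=\psi_{S_0+kl}(i)$ if $kl\in\mathcal E\setminus S_0$, and $x^{ik}_l=0$ otherwise. The terms with this $S_0$ sum to at most
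\[
\frac{\xi^2}4\sum_{i,k}(x^{ki})^\top\Gamma_{|S_0|+2}\,x^{ik}
\leq\frac{\xi^2}{4\kappa_1}\sum_{i,k}\frac{\norm{x^{ik}}^2}{|S_0|+2}.
\]
When we sum over $S_0$, each $\psi_{S'}(i)^2$ occurs $2|S'|$ times, always with the denominator $|S'|+1$.

The last two kinds therefore contribute at most $\xi^2/(2\kappa_1)$ together. By~\eqref{eq:dyson}, $\bar A+G(z_S)^{-1}+D(z_S)=z_SI$. The Frobenius norm gives
\[
\norm{Y_S}\leq\sqrt{2|S|}\leq\kappa_2|S|+1/(2\kappa_2).
\]
Combining these facts with~\eqref{eq:square}, we obtain
\[
\langle\psi,(H(\xi)-\kappa N)\psi\rangle
\leq z+\frac{\xi^2}{2\kappa_1}+\frac1{2\kappa_2}.
\]
The last two terms sum to $(1+\xi)^2/(2\kappa)$. Let $z\downarrow\theta(\xi)$.
\end{pf}

If the edges are fast, $R$ supplies the term $\kappa N$. Otherwise we create this term with a time-dependent weight, in the spirit of hypercontractivity arguments.

\begin{lemma}\label{lem:growth}
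Let $B$ be a symmetric $n\times n$ matrix and $x\in\mathbb R^n$ a unit vector. For $s,\alpha>0$ and $\xi=\cosh\alpha$,
\[
\log\norm{e^{s(H+B)}x}\leq s\bigl(\theta(\xi)+\norm B\bigr)+\frac{(1+\xi)^2s^2}{2\alpha}.
\]
\end{lemma}

\begin{pf}
For $0\leq t\leq s$, put $\kappa=\alpha/s$, $b=\alpha-\kappa t$, and $y(t)=e^{bN}e^{t(H+B)}x$. Then $y(0)=x$ and $y(s)=e^{s(H+B)}x$. Since $e^{bN}Qe^{-bN}=e^bQ$, the symmetric part of $e^{bN}He^{-bN}$ is $H(\cosh b)$. Hence
\[
\frac d{dt}\log\norm y\leq\lmax\bigl(H(\cosh b)-\kappa N\bigr)+\norm B .
\]
Apply Proposition~\ref{prop:key} and integrate.
\end{pf}

To compare $H$ and $\hat H_m$ in the other direction, delete from $\hat H_m$ every hop between $(i,\omega)$ and $(j,\omega)$, and every push between $(i,\omega)$ and $(j,\omega\cdot(i,j))$, for which the pair $ij$ occurs in $\omega$. Call the result $\hat H_m^\circ$.

\begin{lemma}\label{lem:cover}
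We have $\norm{\hat H_m-\hat H_m^\circ}\leq3\sqrt m$ and $\lmax(\hat H_m^\circ)\leq\tm$. The root block of $e^{s\hat H_m^\circ}$ is entrywise at most $M(s)$.
\end{lemma}

\begin{pf}
For each word, the deleted hops occupy at most $2m$ entries, so they have norm at most $\sqrt{2m}$. The deleted pushes form disjoint stars after orientation toward the longer word. Each star has at most $m$ entries, all at most $1/2$. Together with their transposes they have norm at most $\sqrt m$. This proves the first claim.

The words without a repeated pair span an invariant block of $\hat H_m^\circ$. On this block, map $(i,\omega)$ to $(i,S)$, where $S$ is the set of pairs in $\omega$. The diagonal entries and the nonzero off-diagonal entries of $\hat H_m^\circ$ equal the corresponding entries of $H$. Distinct neighbors of an index have distinct images, so walks from a fixed index are mapped injectively. Expand both exponentials in their off-diagonal parts, which gives sums of nonnegative terms over walks. This proves the bound on the root block. It also bounds the row sums of $e^{s\hat H_m^\circ}$ on our invariant block by those of $e^{sH}$. The top eigenvalue of that block is thus at most $\tm$.

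Any other word has the form $\omega_0\omega'$, where $\omega_0$ ends with the last letter that repeats an earlier pair. No entry of $\hat H_m^\circ$ changes $\omega_0$. After $\omega_0$ is erased, its block is entrywise at most a principal submatrix of the first block.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:suff}]
By~\eqref{eq:FK}, $E\norm{Z(2s)}\leq\one^\top M(2s)\one=\norm{e^{sH}\one}^2$. With $\xi=\cosh\alpha$, Lemma~\ref{lem:growth}, Jensen's inequality, and~\eqref{eq:kingman} give
\[
\tas\leq\frac L{2s}+\theta(\xi)+\frac{(1+\xi)^2s}{2\alpha}.
\]
The choice $s=\sqrt{\alpha L}/(1+\xi)$ proves~\eqref{eq:alpha}. Next, $H+\kappa N$ is the matrix $H$ for the rates $r-\kappa$. Proposition~\ref{prop:key} for these rates, with $\xi=1$, proves~\eqref{eq:kappa}. Condition~\eqref{eq:simple} is then sufficient by Propositions~\ref{prop:theta} and~\ref{prop:basic}.
\end{pf}

\begin{pf}[Proof of \eqref{eq:up} and \eqref{eq:mean}]
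For $\alpha\leq1$ we have $\cosh\alpha\leq1+0.55\alpha^2$, so
\begin{equation}\label{eq:cosh}
\theta(\cosh\alpha)\leq\theta+4.4\sigma\alpha^2 .
\end{equation}
Taking $\alpha=\min\bigl(1,(\sqrt L/\sigma)^{2/5}\bigr)$ in~\eqref{eq:alpha} gives~\eqref{eq:up}.

Let $m=\lfloor\sigma^{2/5}\rfloor$. Lemma~\ref{lem:cover} and Proposition~\ref{prop:theta} give
\[
\tm\geq\theta_m-3\sqrt m\geq\theta-43\sigma^{1/5}.
\]
Let $\kappa=\min(r_{\min}/2,\sigma^{-1/5})$. Passing to the rates $r-\kappa$ at most doubles $\sigma$, and it raises the diagonal of $\hat H_m$ by at most $m\kappa$. Hence
\[
\theta[r-\kappa]\leq\theta_m+m\kappa+\frac{80\sigma}{(m+2)^2}\leq\theta+81\sigma^{1/5}.
\]
Now~\eqref{eq:kappa} completes the proof of~\eqref{eq:mean}.
\end{pf}

\subsection{Proof of the Almost Sure Lower Bound}

It remains to prove~\eqref{eq:low}. Put
\[
\ell=\lceil L\rceil,\quad K=\lfloor(\theta/\ell^4)^{1/12}\rfloor,\quad T=K/\theta .
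\]
If $K$ is below a fixed constant, then~\eqref{eq:low} follows from $\tas\geq0$ by enlarging $C$. We therefore assume that $K$ exceeds a sufficiently large absolute constant. We will use $\theta\geq K^{12}\ell^4$ and $\sigma\leq\theta$ repeatedly.

A \emph{path} $\gamma$ of duration $s$ consists of vertices $i_0,\dots,i_k$ and jump times $0<t_1<\dots<t_k<s$. Its weight is
\[
A(\gamma)=\prod_{j=1}^kA_{i_{j-1}i_j}(t_j).
\]
We integrate over paths by summing over $k$ and the vertices and integrating over the times. By the Peano--Baker series, $Z(s)_{ij}$ is the total weight of the paths from $i$ to $j$. In particular $Z(s)\geq I$.

For a vertex set $V$, let $M_V(s)_{ij}$ be the expected weight of the paths from $i$ to $j$ that stay in $V$. This matrix is nondecreasing in $s$. It is the root block of the exponential of $H$ restricted to the vertices in $V$, padded with zeros. Hence it is symmetric and
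\begin{equation}\label{eq:super}
M_V(2s)\geq M_V(s)^2 .
\end{equation}

Call a path \emph{short} if it has at most $m_0=80K\ell$ jumps, and \emph{long} otherwise. Lemma~\ref{lem:growth} with $\alpha=K^{-1/2}$ and~\eqref{eq:cosh} give, for $x\in\mathbb R^n$,
\begin{equation}\label{eq:E1}
\norm{e^{s(H+B)}x}\leq Ce^{\theta s}\norm x
\end{equation}
whenever $s\leq2T$ and $\norm B\leq\sqrt{2m_0}$.

Giving every jump an extra factor $2$ turns $M(s)$ into $M(2s)$ for the network with rates $r/2$. For that network, $\theta(\cosh1)$ is at most $\bar\lambda+4\sigma\cosh^21\leq11\theta$. By Lemma~\ref{lem:growth} with $\alpha=1$, the entries of the modified matrix are at most $e^{45K}$ for $s\leq2T$. So the long paths contribute at most
\begin{equation}\label{eq:E2}
2^{-m_0}e^{45K}\leq e^{-10K\ell}
\end{equation}
to each entry of $M(s)$.

We need three lemmas. The first concerns expected growth.

\begin{lemma}\label{lem:u}
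There is a vector $u\geq n^{-1/2}\one$ with $\norm u\leq4$ such that $u^\top M(T)u\geq cK^{-2}e^K$ and
\begin{equation}\label{eq:u}
M(s)u\leq CKe^{\theta s}u\qquad(s\leq2T).
\end{equation}
\end{lemma}

\begin{pf}
Choose $d\geq0$ to maximize $\theta_d-d\theta/K^2$. Comparing with $d=K$ and using Proposition~\ref{prop:theta}, we get $d\leq2K$ and $T\theta_d\geq K-2$. Let $\psi=(\psi_0,\psi')\geq0$ be a unit top eigenvector of $\hat H_d$, with root part $\psi_0$. If $d\geq1$, the non-root block $\hat H'$ satisfies $\lmax(\hat H')\leq\theta_{d-1}\leq\theta_d-\theta/K^2$. The eigenvalue equation then gives
\begin{align*}
\theta K^{-2}\norm{\psi'}^2
&\leq\langle\psi',(\theta_dI-\hat H')\psi'\rangle\\
&=\langle\psi_0,(\theta_dI-\bar A)\psi_0\rangle\leq\theta\norm{\psi_0}^2 .
\end{align*}
Thus $\norm{\psi_0}^2\geq1/(1+K^2)$, which is also true for $d=0$. The vector $x=\psi_0/\norm{\psi_0}$ therefore satisfies
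\[
\langle x,e^{T\hat H_d}x\rangle\geq e^{K-2}/(1+K^2).
\]
Both $\hat H_d$ and $\hat H_d^\circ$ have top eigenvalue at most $\theta$. By Duhamel's formula and Lemma~\ref{lem:cover}, their exponentials at time $T$ differ in norm by at most $3T\sqrt{2K}\,e^K$. That lemma now gives $x^\top M(T)x\geq cK^{-2}e^K$.

Let $\mathcal M=\sum_{k=0}^{2K}e^{-k}M(k/\theta)$. By~\eqref{eq:E1}, $\norm{\mathcal M}\leq C_1K$ for an absolute constant $C_1$. As in the usual converse to the Schur test, put
\[
u=\sum_{j\geq0}\Bigl(\frac{\mathcal M}{2C_1K}\Bigr)^j(x+n^{-1/2}\one).
\]
Then $u\geq x+n^{-1/2}\one$, $\norm u\leq4$, and $\mathcal Mu\leq2C_1Ku$. Finally, monotonicity gives $M(s)\leq e^{\theta s+1}\mathcal M$ for $s\leq2T$, which proves~\eqref{eq:u}.
\end{pf}

The second lemma shows that a small set of edges has little influence. Fix a vertex set $V$ and a vector $w\geq0$. For $i\in V$, let $X_i(s)$ be the total weight of the short paths of duration $s$ that start at $i$ and stay in $V$, each multiplied by the value of $w$ at its endpoint. For a set $F$ of pairs, define $X_i^F(s)$ in the same way, but count only paths that jump along a pair of $F$, and treat all pairs of $F$ as permanently present. Let $X_i^{\neg F}(s)\leq X_i(s)$ be the contribution of the paths that avoid $F$. Then
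\begin{equation}\label{eq:split}
X_i(s)\leq X_i^{\neg F}(s)+X_i^F(s).
\end{equation}
Both terms on the right are nondecreasing functions of the edges outside $F$ alone.

\begin{lemma}\label{lem:conc}
Suppose that $M_V(s)w\leq We^{\theta s}\one$ for all $s\leq2T$, where $W>0$. Put $\rho(s)=CK^2\ell\,\theta^{-1}We^{\theta s}$, with a suitable absolute constant $C$. Then, for $i\in V$, $s\leq2T$, and $|F|\leq m_0$,
\begin{equation}\label{eq:overlap}
EX_i^F(s)\leq\rho(s).
\end{equation}
Moreover, with $\mu=EX_i(s)$,
\begin{equation}\label{eq:janson}
P\bigl(X_i(s)\leq\mu/2\bigr)\leq\exp\Bigl(-\frac\mu{8\rho(s)}\Bigr).
\end{equation}
\end{lemma}

\begin{pf}
Let $y_i(s)=E[X_i(s)\mid A(0)]$ for $i\in V$, and $y_i=0$ otherwise. Let $f$ be the supremum of $e^{-\theta s}(Ey_i(s)^2)^{1/2}$ over $i$ and $s\leq2T$. It is finite. Let $B$ be the adjacency matrix of $F$. It involves at most $2m_0$ vertices and has norm at most $\sqrt{2m_0}$. Hence $\norm{By(s)}\leq2m_0fe^{\theta s}$ in $L^2$.

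Split a path counted by $X_i^F(s)$ at its last jump along $F$, at time $t$. Bound the weight before $t$ by its weight for $A+B$, and drop the restrictions on that part. Given $A(t)$, the past and the future are independent. Reversibility and~\eqref{eq:FK}, applied to $A+B$, give
\begin{align*}
EX_i^F(s)&\leq\int_0^s\bigl\langle e^{t(H+B)}e_i,\,By(s-t)\bigr\rangle\,dt\\
&\leq\varepsilon fe^{\theta s},\qquad\varepsilon:=CK^2\ell/\theta\leq1,
\end{align*}
where the second line uses~\eqref{eq:E1}.

Let $\tilde X_i(s)$ be $X_i(s)$ computed from the reversed process $A(-t)$. The two are conditionally independent and identically distributed given $A(0)$, so $Ey_i(s)^2=E[X_i(s)\tilde X_i(s)]$. For a short path $\gamma$, apply~\eqref{eq:split} to $\tilde X_i(s)$, with $F$ the set of pairs used by $\gamma$. Independence of the edges gives
\[
E[A(\gamma)\tilde X_i(s)]\leq E[A(\gamma)]\,(W+\varepsilon f)e^{\theta s}.
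\]
Integrating over $\gamma$, we get $f^2\leq W(W+\varepsilon f)$. Thus $f\leq2W$, which proves~\eqref{eq:overlap}.

For~\eqref{eq:janson} we follow Janson's argument~\cite{Janson,RW}. The transition matrices of a two-state continuous-time chain have positive determinant. So the edges, sampled at finitely many times, satisfy the lattice condition of the FKG inequality~\cite{FKG}: two nonincreasing functions of them are nonnegatively correlated. By discretizing time, this extends to the monotone functions of path sums used below.

Drop $i$ and $s$ from the notation and let $\Psi(b)=Ee^{-bX}$ for $b\geq0$. With $\gamma$ and $F$ as above, \eqref{eq:split}, independence, FKG, and Jensen's inequality give
\begin{align*}
E[A(\gamma)e^{-bX}]&\geq E[A(\gamma)]\,Ee^{-bX^{\neg F}}\,Ee^{-bX^F}\\
&\geq E[A(\gamma)]\,\Psi(b)\,e^{-b\rho}.
\end{align*}
Integrating over $\gamma$ gives $-\Psi'(b)\geq\mu e^{-b\rho}\Psi(b)$. Hence $\log\Psi(1/\rho)\leq-(1-e^{-1})\mu/\rho$. Markov's inequality and $1/2-e^{-1}>1/8$ prove~\eqref{eq:janson}.
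\end{pf}

The bound~\eqref{eq:janson} is useful only at vertices where $\mu$ is not much smaller than $We^{\theta s}$. The third lemma finds a set of such vertices that reinfects itself. It uses dyadic level sets, a familiar device in spectral graph theory~\cite{BL}.

\begin{lemma}\label{lem:core}
There are vertex sets $\emptyset\neq U\subset V$ and a time $T'\in[T,2T]$ such that
\begin{align}
M_V(s)\one_U&\leq CKe^{\theta s}\one\qquad(s\leq2T),\label{eq:core1}\\
M_V(T')\one_U&\geq cK^{-8}\ell^{-2}e^{\theta T'}\one_U .\label{eq:core2}
\end{align}
\end{lemma}

\begin{pf}
Take $u$ from Lemma~\ref{lem:u}. For an integer power $h$ of $2$, let
\[
V=\{i:u_i\leq h\},\qquad U_0=\{i:h/2<u_i\leq h\}.
\]
Then $|U_0|h^2\leq64$, and $U_0$ is nonempty for at most $5\ell$ values of $h$. By~\eqref{eq:u} and $\one_{U_0}\leq2u/h$, every $U\subset U_0$ satisfies~\eqref{eq:core1}.

For exactly one $h$, a given path stays in $V$ and visits $U_0$. Multiply the weight of each path of duration $T$ by the values of $u$ at its two ends. By Lemma~\ref{lem:u}, \eqref{eq:E2}, and $n\leq e^\ell$, we can fix $h$ so that the short paths that stay in $V$ and visit $U_0$ have expected total weight at least $cK^{-2}\ell^{-1}e^K$.

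Split such a path at its first visit to $U_0$, at a time $t\geq0$ and a vertex $i$. Let $\nu_i(dt)$ be the expected weight of the first parts, including the factor $u$ at their starting points. Extending a first part by resting at $i$ shows that $\nu_i([0,t])\leq(M_V(t)u)_i$. For the second part, apply~\eqref{eq:split} and~\eqref{eq:overlap} with $w=u$ and $W=CKh$, taking for $F$ the pairs used by the first part. The expected total weight is then at most
\[
\sum_{i\in U_0}\int_{[0,T]}\bigl[(M_V(T-t)u)_i+\rho(T-t)\bigr]\nu_i(dt).
\]
Put $x^k=e^{-k}M_V(k/\theta)u$, so that $x^k\leq CKh\one$ for $k\leq K$. Dividing $[0,T]$ into $K$ equal intervals, we get
\[
\frac c{K^2\ell}\leq\sum_{k=1}^K\sum_{i\in U_0}x_i^k\Bigl(x_i^{K+1-k}+\frac{CK^3\ell h}\theta\Bigr).
\]
The terms containing $\theta$ sum to at most $CK^5\ell/\theta$, which is less than half of the left side. Hence $\sum_{i\in U_0}x_i^kx_i^{K+1-k}\geq cK^{-3}\ell^{-1}$ for some $k$. By symmetry we may take $k\geq K/2$. It follows that
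\[
\frac c{K^4\ell}\leq h\sum_{i\in U_0}x_i^k\leq4he^{-k}\norm{M_V(k/\theta)\one_{U_0}}.
\]
Let $T'=2k/\theta$. Using~\eqref{eq:super} and $h^{-2}\geq|U_0|/64$, we obtain
\[
\one_{U_0}^\top M_V(T')\one_{U_0}\geq cK^{-8}\ell^{-2}e^{\theta T'}|U_0|.
\]

Choose a nonempty $U\subset U_0$ that maximizes the ratio $\one_U^\top M_V(T')\one_U/|U|$. Removing a vertex $i\in U$ lowers the numerator by at most $2(M_V(T')\one_U)_i$. By maximality, it lowers the numerator by at least the maximal ratio. This proves~\eqref{eq:core2}.
\end{pf}

\begin{pf}[Proof of \eqref{eq:low}]
Take $U$, $V$, and $T'$ from Lemma~\ref{lem:core}. Apply Lemma~\ref{lem:conc} with $w=\one_U$ and $W=CK$. By~\eqref{eq:core2} and~\eqref{eq:E2}, every $i\in U$ satisfies
\[
EX_i(T')\geq\mu_0:=cK^{-8}\ell^{-2}e^{\theta T'}.
\]
Also $\mu_0/\rho(T')\geq c\theta/(K^{11}\ell^3)\geq cK\ell$. By~\eqref{eq:janson} and a union bound,
\[
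Z(T')\one_U\geq(\mu_0/2)\one_U
\]
with probability at least $1-ne^{-cK\ell}\geq1-1/K$. In every case $Z(T')\one_U\geq\one_U$.

The matrix $Z(jT')$ is a product of $j$ nonnegative matrices, each distributed as $Z(T')$. Applying the last two bounds to each factor gives
\[
E\log\norm{Z(jT')}\geq j(1-1/K)\log(\mu_0/2).
\]
This step needs no independence between the factors. Let $j\to\infty$ and use $\theta T'\geq K$ to get
\[
\tas\geq\theta\bigl(1-CK^{-1}\log(K\ell)\bigr).
\]
Since $K\ell\leq\theta$, $K\geq\theta^{1/12}\ell^{-1/3}/2$, and $\ell\leq2L$, this proves~\eqref{eq:low}. Finally, if $\theta\geq L^5$ and $n\to\infty$, the errors in~\eqref{eq:up} and~\eqref{eq:low} are both $o(\theta)$. The proof of Theorem~\ref{thm:main} is complete.
\end{pf}

\section{Examples}\label{sec:ex}

We apply the results to three families of networks.

\subsection{Switched Graphs with Two Communities}

Consider the example in~\cite{OP15} with communities of sizes $10^4$ and $10^5$. The edge probabilities are $0.5$ and $0.3$ inside these communities and $0.1$ between them. Here $\bar\lambda\geq30390$, $\Delta\leq21900$, and $\sum_ka_{jk}^2\leq9100$ for every $j$. The margin in~\eqref{eq:OP} is reported there to be $983$.

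For $z=\bar\lambda+0.7$ we have
\[
\bigl[(zI-\bar A)^{-1}\bigr]_{jj}\leq\frac1z+\frac{\sum_ka_{jk}^2}{z^2(z-\bar\lambda)}\leq\frac{1.43}{\bar\lambda}.
\]
With $\xi=\cosh1$ we also have $1.43\,\xi^2\Delta/\bar\lambda<2.5$. By induction, the recursion with variances $\xi^2v$ satisfies $D_m(z)\preceq2.5I$ for all $z>\bar\lambda+3.2$. Hence $\theta(\xi)\leq\bar\lambda+3.2$. Proposition~\ref{prop:basic} and~\eqref{eq:alpha} now give
\[
\bar\lambda\leq\tas\leq\bar\lambda+12
\]
for all switching rates.

\subsection{Switched Graphs with a Hub}\label{sec:hub}

Suppose that only the edges at vertex $1$ can be present, with $a_{1j}=n^{-1/2}$ and $r_{1j}=n^b$ for a fixed $b\in(1/4,1/2)$. Then $\bar\lambda\leq1$, $\Delta\sim n^{1/2}$, and $\sigma\sim n^{1/2-b}$. Proposition~\ref{prop:theta} gives $\sigma\leq\theta\leq1+\Delta n^{-b}$. By Theorem~\ref{thm:main},
\[
\tas\sim\tm\sim n^{1/2-b}.
\]
On the other hand, $\lmax(A(0))$ is the square root of the degree of the hub, so $E\lmax(A(0))\sim n^{1/4}$. Every condition obtained by bounding this expectation therefore overestimates the threshold by a factor of at least $(1-o(1))n^{b-1/4}$. The averaged network underestimates it by a power of $n$ as well.

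\subsection{Slowly Switched Complete Graphs}

The term $1/r_{\min}$ in~\eqref{eq:mean} cannot be removed. Let all pairs have mean $a$ and rate $r=1/k$, where $2\leq k\leq n$. Test $\Pi+A$ on a function supported on a single graph, a clique on $k$ vertices, whose value is the top eigenvector of that graph. The Rayleigh quotient is $k-1$ minus the rate of leaving the graph. Therefore
\[
\liminf_{a\to0}\tm\geq k-1-\frac1k\binom k2=\frac1{2r}-\frac12,
\]
whereas $\theta$ and $\sigma$ tend to zero with $a$.

\section{Conclusion}

We estimated the thresholds of the $N$-intertwined model over undirected networks with independent two-state Markovian edges. A recursion on matrices of size $n$ gives the almost sure threshold to leading order, for all switching rates, when its value is at least $\log^5n$ and $n\to\infty$. The same recursion gives explicit sufficient conditions for every such network and a two-sided estimate of the mean threshold. Whether the almost sure lower bound holds with an error independent of $n$ remains open.

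\end{document}
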